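# The sample size needed to identify causal variants under the coalescent with recombination

Claude

*Autonomous unpublished manuscript*

## Summary

Sparse recovery theory suggests that an association study can identify every causal variant once the squared signal strength is a constant multiple of the logarithm of the number of markers. We show that this fails when linkage disequilibrium is generated by the standard neutral population model. We consider Gaussian score statistics at all common variants in independent regions, each containing at most one causal variant. For a class of population histories that allows rapid recent growth, we obtain an explicit, asymptotically exact formula for the smallest probability of choosing the wrong variant. Choosing the variant with the largest absolute score attains it. With constant population size and fixed mutation and recombination rates, the error decreases only as the reciprocal of the logarithm of the signal strength, with a constant given by a binary entropy. Almost exact recovery of $s$ causal variants then requires a squared signal strength that is more than exponential in $s$, although the associated regions are recovered at the classical boundary. For constant population size we also find the greatest power at a given marginal false discovery rate, when the mutation rate grows in proportion to the logarithm of the signal strength.

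*Some key words*: Coalescent; Exact recovery; False discovery rate; Fine mapping; Linkage disequilibrium; Sample size.

## 1. Introduction

A genome-wide association study usually finds a cluster of significant variants at each associated locus. The variants in a cluster are highly correlated, and most have no effect on disease. Deciding which one is causal is called fine mapping (Schaid et al., 2018). A basic design question is how large a study must be for this decision to be reliable.

Xie et al. (2011) treated sample size analysis as a sparse normal means problem. Suppose that $m^{1-\beta}$ of $m$ independent unit-variance scores have mean $(2\tau\log m)^{1/2}$. They showed that the expected number of misclassified markers can be made to vanish when $\tau\ge\{1+(1-\beta)^{1/2}\}^2$, and they argued that short-range dependence should leave their sample size formulae valid. Later work sharpened the theory for independent scores (Butucea et al., 2018; Abraham et al., 2024). It also covered dependent noise (Gao & Stoev, 2020) and sparsely correlated designs (Ji & Jin, 2012; Jin et al., 2014). In these Gaussian models the critical squared signal strength remains of logarithmic order.

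In genetics, the power to separate two variants of given correlation is understood (Udler et al., 2010), and so is the posterior distribution of a single causal variant (Maller et al., 2012). Overall mapping precision has been assessed by simulation (Wu et al., 2017). A sample size theory needs the joint law of the correlations very close to one, because a larger study is confused by ever closer proxies. That law is determined by the genealogy of the population. Ferretti et al. (2018) computed the expected number of perfectly correlated variants without recombination. Depperschmidt et al. (2015) constructed the sequence of genealogical trees of an infinite population, and Ignatieva et al. (2025) studied the genomic span of a clade under a Markov approximation. These papers do not give the risk of causal variant recovery.

In this paper we determine that risk under the coalescent with recombination, without a Markov approximation along the genome. Let $\lambda$ denote the information in the study, which is proportional to the sample size times the squared effect. In the model of §2, the smallest probability of choosing the wrong variant is of order $\theta/L(\lambda)$. Here $\theta$ is the mutation rate and $L(\lambda)$ approximates the total branch length of a genealogy of $\lambda$ haplotypes. Theorem 1 gives the exact asymptotic value, and Theorems 2 and 3 give the consequences for exact recovery and false discovery rate control. For example, with constant population size and fixed $\theta$, the best procedure misclassifies of order $m^{1-\beta}/\log\log m$ variants in the interior of the almost exact recovery region of Xie et al. (2011).

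The main step is to show that the loglikelihood around the causal variant behaves as a Lévy process observed at Poisson times. Two-sided random walks play a similar role in change-point estimation (Hinkley, 1970) and linkage analysis (Kruglyak & Lander, 1995; Siegmund & Yakir, 2007), and we use the fluctuation identities familiar there. Proofs are given in the Appendix.

## 2. Population model and score statistics

### 2·1. *The population*

A genomic region is the interval $[0,1]$. We use the neutral, randomly mating, infinite-sites model in its large-population limit. Time $u\ge0$ runs backwards from the present in coalescent units, and $\eta(u)$ is the relative population size (Griffiths & Tavaré, 1994). The model has two standard descriptions, which are dual to each other (Kingman, 1982; Hudson, 1983; Ethier & Kurtz, 1993; Griffiths et al., 2016).

*Backward description.* In the ancestry of a sample taken at any time, each pair of lineages merges at rate one. Each lineage recombines at rate $\rho\eta(u)/2$, at a uniform break point. Given the genealogy, mutations form a Poisson process of rate $\theta\eta(u)/2$ per lineage, at uniform sites. The tree at any one site is Kingman's coalescent.

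*Forward description.* Choose one allele at each of the existing variants at sites $z_1<\dots<z_k$. Let $Y_w$ be the frequency of the haplotype pattern $w\in\{0,1\}^k$. Given the past, $Y$ evolves as a diffusion with covariance $Y_w(\delta_{ww'}-Y_{w'})$ and drift

$$
B_w=\frac{\rho\eta}{2}\sum_{i<k}(z_{i+1}-z_i)\,(Y_{w,\le i}\,Y_{w,>i}-Y_w). \tag{1}
$$

Here $Y_{w,\le i}$ and $Y_{w,>i}$ are the marginal frequencies of $(w_1,\dots,w_i)$ and $(w_{i+1},\dots,w_k)$.

### 2·2. *The association study*

Fix $f\in(0,1/2)$. The candidate variants are those whose present minor allele frequency is at least $f$. Let $\mathcal C$ be the set of their alleles, two for each variant. Allele $j$ has frequency $x_j$ and indicator $G_j$ on a random haplotype, and $R$ is the population correlation matrix of the $G_j$.

An associated region contains one risk allele $J$, which is a typical candidate in the following sense. For any function $F$ of the population and an allele,

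$$
E^*\{F(J)\}=E\Big\{\sum_{j\in\mathcal C}F(j)\Big\}\Big/E(|\mathcal C|). \tag{2}
$$

This is the law obtained by choosing an allele uniformly from the candidates in very many regions. Given the population, $J$ is uniform on $\mathcal C$.

Suppose that there are $n$ individuals, a proportion $r$ of them cases, and that the log odds ratio is $b$. Put $\lambda=2nr(1-r)b^2$. We model the standardized score statistics by their usual small-effect distribution,

$$
X\sim N(\mu_JR_{\cdot J},R),\qquad \mu_j=\{\lambda x_j(1-x_j)\}^{1/2}. \tag{3}
$$

The posterior probability of allele $j$ is proportional to $\exp(\mu_jX_j-\mu_j^2/2)$. Procedures may use all parameters and the whole population, including $R$.

Define

$$
L(v)=\int_0^1\frac{v\,\eta(u)}{1+vu/2}\,du. \tag{4}
$$

Since $v/(1+vu/2)$ approximates the number of ancestors at time $u$ of $v$ haplotypes, $L(v)$ approximates the length of their tree. For constant size, $\eta\equiv1$, we have $L(v)=2\log(1+v/2)$.

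*Condition* 1. The numbers $f$, $\rho>0$ and $C_0\ge1$ are fixed. The history $\eta$ and the rate $\theta$ may vary with $\lambda$, subject to

$$
\eta(u)\ge C_0^{-1},\qquad \int_u^{u+1}\eta\le C_0\quad(u\ge0),\qquad C_0^{-1}\le\theta\le C_0L(\lambda).
$$

The present population size may thus be arbitrarily large. Allowing $\theta$ to grow covers the case in which the error does not vanish.

## 3. Identification of the causal variant

### 3·1. *The optimal error probability*

Regard the two branches below the root of a tree as one edge, and every other branch as an edge. An edge $e$ splits the population into two sides. Let $x_e\le1/2$ be the frequency of the smaller side, and let $\ell_e$ be the integral of $\eta$ along the edge. The frequency and length $(x,\ell)$ of the edge carrying the causal mutation have the law

$$
E\{g(x,\ell)\}=E\Big\{\sum_{e:\,x_e\ge f}\ell_e\,g(x_e,\ell_e)\Big\}\Big/E\Big(\sum_{e:\,x_e\ge f}\ell_e\Big). \tag{5}
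$$

This law involves only a single Kingman tree. The lead variant is the candidate with the largest absolute score.

**Theorem 1.** *Consider model* (2)–(3) *under Condition* 1, *and let*

$$
p_\lambda=1-E\exp\left[-\frac2\pi\int_0^{\pi/2}\log\left\{1+\frac{\theta\ell}{2\rho x(1-x)\,L\{\lambda/(8\sin^2\phi)\}}\right\}d\phi\right]. \tag{6}
$$

*As $\lambda\to\infty$, the smallest probability, over all procedures, of choosing the wrong variant is $\{1+o(1)\}p_\lambda$. The lead variant is wrong with probability $\{1+o(1)\}p_\lambda$. Moreover, $p_\lambda\asymp\theta/L(\lambda)$.*

The ratio in (6) compares two rates along the genome. Mutations on the same edge as the causal mutation occur at rate $\theta\ell/2$. Recombinations that separate them from it, in enough haplotypes for the study to notice, occur at a rate of order $\rho x(1-x)L(\lambda)$. The lead variant uses no knowledge of $R$, $b$, $\theta$, $\rho$ or $\eta$, so such knowledge gives no first-order gain.

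Let $H(x)=-x\log x-(1-x)\log(1-x)$.

**Corollary 1.** *In Theorem* 1, *let $\eta\equiv1$.*

(i) *If $\theta$ is fixed, then*

$$
p_\lambda\sim\frac{A_f\,\theta}{\rho\log\lambda},\qquad A_f=\frac{1}{\log\{(1-f)/f\}}\int_f^{1/2}\frac{H(x)}{x^2(1-x)^2}\,dx .
$$

*The minimum sample size for error probability $\alpha$ therefore satisfies, as $\alpha\to0$,*

$$
2nr(1-r)b^2=\exp\left[\{1+o(1)\}\frac{A_f\,\theta}{\rho\alpha}\right].
$$

(ii) *If $\theta/(\rho\log\lambda)\to\kappa\in(0,\infty)$, then $p_\lambda\to E\{\omega/(1+\omega)\}$, where $\omega=\kappa\ell/\{4x(1-x)\}$.*

The logarithmic rate is not an artefact of the normal approximation.

**Proposition 1.** *Let $\eta\equiv1$, fix $b>0$ and $r\in(0,1)$, and assume Condition* 1 *with $\lambda=n$. Replace* (3) *by rare-disease case-control sampling: $2rn$ independent case haplotypes are drawn from the population reweighted by $\exp(bG_J)$, and control haplotypes are drawn from the population. When the population is known, the smallest error probability is $\{1+o(1)\}p_n$. This is therefore also a lower bound when it is unknown.*

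### 3·2. *Illustration*

For $f=0{\cdot}05$ the constant $A_f$ is about $3{\cdot}3$. In the setting of Corollary 1(i), halving the error requires squaring $\lambda$. By contrast, the error in separating two variants of fixed correlation is exponentially small in $\lambda$.

Population growth helps, because it adds recent recombinations. If $\eta(u)=\max(u^{-a},1)$ with $0<a<1$ and $\theta$ is fixed, then $L(\lambda)\asymp\lambda^a$ and $p_\lambda\asymp\lambda^{-a}$. Since $L(\lambda)\le C_0\lambda$, no history satisfying Condition 1 gives an error of smaller order than $1/\lambda$.

## 4. Genome-wide recovery

### 4·1. *Almost exact recovery*

Consider $m$ independent regions. Each is associated with probability $\epsilon_m=m^{-\beta}$, where $1/2<\beta<1$, and then follows (2)–(3). Otherwise its population has the law of §2·1 and $X\sim N(0,R)$. Let $s=m^{1-\beta}$, and let $M=mE(|\mathcal C|)/2$, which is the expected number of candidate variants in $m$ unassociated regions. Write FD and FN for the expected numbers of falsely reported and missed variants. We assume that

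$$
\lambda f(1-f)\ge2\tau\log M\quad\text{for a fixed }\tau>\{1+(1-\beta)^{1/2}\}^2. \tag{7}
$$

Every causal variant then lies above the almost exact recovery boundary for independent scores.

*Algorithm* 1. Reporting lead variants.

*Step* 1. Find the lead variant in each region.

*Step* 2. Report it if its absolute score exceeds $(2\log M)^{1/2}$.

**Theorem 2.** *Assume Condition* 1 *and* (7), *and let $m\to\infty$.*

(i) *With probability tending to one, Algorithm* 1 *reports a variant in every associated region and in no other.*

(ii) *The greatest probability of reporting exactly the causal variants is $\exp(-sp_\lambda)+o(1)$, and Algorithm* 1 *attains this value.*

(iii) *Every procedure has $\mathrm{FD}+\mathrm{FN}\ge\{1+o(1)\}sp_\lambda$. If $\theta/L(\lambda)\to0$, this bound improves to $\{2+o(1)\}sp_\lambda$. Algorithm* 1 *has $\mathrm{FD}+\mathrm{FN}\le\{2+o(1)\}sp_\lambda+o(1)$.*

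**Corollary 2.** *In Theorem* 2, *let $\theta$ be fixed. Then $\mathrm{FD}+\mathrm{FN}\to0$ is attainable if and only if $L(\lambda)/s\to\infty$, which requires $\lambda/s\to\infty$. If $\eta\equiv1$, it is attainable if and only if $(\log\lambda)/s\to\infty$. If $\eta\equiv1$ and $\lambda\asymp\log m$, then*

$$
\min(\mathrm{FD}+\mathrm{FN})\sim\frac{2A_f\,\theta}{\rho}\,\frac{m^{1-\beta}}{\log\log m}.
$$

### 4·2. *Power under false discovery rate control*

The marginal false discovery rate is FD divided by the expected number of reported variants. We define power as $1-\mathrm{FN}/s$. With $\omega$ as in Corollary 1(ii), let $K$ have the distribution

$$
\mathrm{pr}(K=k)=E\left\{\frac{k\,\omega^{k-1}}{(1+\omega)^{k+1}}\right\}\qquad(k=1,2,\dots). \tag{8}
$$

The proof of the next theorem shows that the posterior in an associated region becomes uniform on $K$ variants.

**Theorem 3.** *Let $\eta\equiv1$, fix $f$ and $\rho$, and suppose that $\theta/(\rho\log\lambda)\to\kappa\in(0,\infty)$ and that* (7) *holds. As $m\to\infty$, the greatest power among procedures with marginal false discovery rate at most $\alpha\in(0,1)$ converges to*

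$$
\max\{E(q_K):\ 0\le q_k\le1,\ (1-\alpha)E(Kq_K)\le E(q_K)\}. \tag{9}
$$

*If $\alpha\,\mathrm{pr}(K=1)\le(1-2\alpha)\,\mathrm{pr}(K=2)$, the limit equals*

$$
\frac{1-\alpha}{1-2\alpha}\,E\{(1+\omega)^{-2}\}.
$$

The limit does not depend on $\beta$. The sample size enters only through $\theta/(\rho\log\lambda)$.

## 5. Discussion

In the model studied here, the classical boundary suffices to locate the associated regions. Identifying the causal variants is governed by the length of the genealogy, and needs a sample size of a different order. The dependence is short-range, since different regions are independent. The difficulty comes from correlations within order $1/\lambda$ of one, which are absent from a model with a fixed within-block correlation.

We assumed neutrality, random mating, uniform recombination, complete typing of common variants and one causal variant per associated region. Functional annotation, selection and the use of several populations could all change the answer. The population size tends to infinity before $\lambda$ does. The exponential requirement in Corollary 2 is therefore best read as saying that exact recovery is out of reach in this model. All results are first-order, and convergence may be slow when $L$ is logarithmic. We have not assessed their accuracy in finite samples.

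## Appendix

### *Notation and preliminary lemmas*

Write $L=L(\lambda)$, $\gamma=\theta/L$ and $u_0=L^{-1/2}$. The letters $c$ and $C$ denote positive constants that do not depend on $\lambda$. Condition 1 gives $L\to\infty$, $L\le C_0\lambda$ and

$$
\min(a,1)L\le L(a\lambda)\le\max(a,1)L\qquad(a>0).
$$

A quantity is *negligible* if it is $O(L^{-k})$ for every $k$. It then remains $o(\gamma)$ after multiplication by any power of $\theta$. The *discordance* $D_{ij}$ is the fraction of haplotypes that carry exactly one of the alleles $i$ and $j$. We use the same term for two sides of edges.

Let $\mathcal C'$ be the set of alleles with frequency in $[f/2,1-f/2]$ at time $u_0$, and call an edge *common* if $x_e\ge f/2$. At most $2/f$ lineages lie on common edges at any time. The common edges of a tree therefore have total length at most $2C_0(1+T)/f$, where the coalescent height $T$ has moments of all orders. Since mutations are Poisson given the genealogy,

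$$
E(|\mathcal C|)\ge c\theta,\qquad E\{(|\mathcal C|+|\mathcal C'|)^k\}=O(\theta^k). \tag{A1}
$$

By the Cauchy–Schwarz inequality, the expected number of pairs in $\mathcal C'$ whose distance lies in a set $A\subset(0,1]$ is at most $C\theta^2|A|$.

**Lemma A1.** *Outside an event of negligible probability, $\mathcal C\subset\mathcal C'$ and the frequency of every allele in $\mathcal C'$ stays within $u_0^{1/4}$ of its value at time $u_0$ until the present.*

*Proof.* An allele frequency is a continuous martingale with variance rate at most $1/4$. It moves by $\delta$ within time $u_0$ with probability at most $2\exp(-2\delta^2/u_0)$. With (A1), this proves the second assertion.

An allele of frequency $y<f/2$ at time $u_0$ reaches $f/2$ with probability at most $2y/f$, and must then move by $f/2$ to become a candidate. The sum of all minor allele frequencies has mean at most the expected number of differences between two haplotypes, which is $O(\theta)$. Such alleles therefore contribute negligibly.

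A candidate mutation younger than $u_0$ is carried by all of $k$ sampled haplotypes with probability at least $f^k$. For this to happen, the $k$ lineages at its site must merge completely by time $u_0$, an event of probability $O(u_0^{k-1})$. The expected number of these candidates is thus $O(\theta u_0^{k-1})$ for every $k$. □

By (A1) and the Cauchy–Schwarz inequality, the exceptional event contributes negligibly to expected sums of bounded terms over alleles or pairs of alleles.

**Lemma A2.** *Condition on the past up to time $u_0$.*

(a) *Fix $a>0$. Let $D$ be the present discordance of two alleles in $\mathcal C'$ at distance $d>0$. Let $\mathcal S$ be the event that the frequency of the first stays in $[f/4,1-f/4]$. Then $E\{\exp(-a\lambda D)1_{\mathcal S}\}$ is at most $\exp(-cdL)$ plus a uniformly negligible term.*

(b) *Take a fixed number of alleles at sites $z_1<\dots<z_k$, with $z_k-z_1=O(1/L)$. Suppose that at time $u_0$ the first has frequency $x$ and the nonconstant patterns have total frequency $o(u_0)$. Let $a_w$ lie in a fixed compact subset of $(0,\infty)$ for each nonconstant pattern $w$. Then, at the present time,*

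$$
E\exp\Big(-\lambda\sum_wa_wY_w\Big)=\exp\Big[-\frac{\rho x(1-x)}2\sum_{i<k}(z_{i+1}-z_i)\{L(a_{w(i)}\lambda)+L(a_{\bar w(i)}\lambda)\}\Big]+o(1),
$$

*where $w(i)$ consists of $i$ ones followed by zeros, and $\bar w(i)$ is its complement.*

*Proof.* Sums over $w$ are over nonconstant patterns. Put

$$
v_w(u)=\frac{a_w\lambda}{1+a_w\lambda u/2},\qquad F=\exp\Big(-\sum_wv_wY_w\Big).
$$

The $v_w$ are within constant factors of each other. Since $\lambda u_0\to\infty$,

$$
v_w(u_0)\asymp u_0^{-1},\qquad\int_0^{u_0}\eta v_w\,du=L(a_w\lambda)+O(L^{1/2}). \tag{A2}
$$

In forward time $t=u_0-u$ we have $dv_w/dt=v_w^2/2$. This derivative cancels the diagonal second-order term in Itô's formula, and the drift of $F$ is

$$
-F\Big\{\sum_wv_wB_w+\frac12\Big(\sum_wv_wY_w\Big)^2\Big\}. \tag{A3}
$$

For (a), take both $a_w$ equal to $a$, and write $v$ for $v_w$. If the current allele frequencies are $y$ and $y'$, then

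$$
B_{10}+B_{01}=\tfrac12\rho\eta d\,\{y(1-y')+y'(1-y)-D\}.
$$

Until $y$ leaves $[f/4,1-f/4]$, the expression in braces is at least $f/4-D$. Considering $D\le f/8$ and $D>f/8$ separately shows that (A3) is at most $-\Gamma'(t)(F-\delta)$, where

$$
\Gamma'(t)=\rho\eta dvf/16,\qquad\Gamma(0)=0,\qquad\delta=(8/f)\exp\{-fv(u_0)/8\}.
$$

Up to the exit time, $F\exp(\Gamma)-\delta\{\exp(\Gamma)-1\}$ is therefore a supermartingale. Optional stopping gives $E(F1_{\mathcal S})\le\exp\{-\Gamma(u_0)\}+\delta$ at the present time. Part (a) follows from (A2).

For (b), let $Y_+=\sum_wY_w$, and let $y$ be the current frequency of the first allele. For nonconstant $w$,

$$
Y_{w,\le i}Y_{w,>i}-Y_w=y(1-y)\,1\{w=w(i)\text{ or }\bar w(i)\}+O(Y_+).
$$

The quantities $Fv_wY_+$ and $F(v_wY_+)^2$ are bounded. Hence (A3) equals

$$
-F\,\frac{\rho\eta\,x(1-x)}2\sum_{i<k}(z_{i+1}-z_i)\{v_{w(i)}+v_{\bar w(i)}\}+O\Big(\frac{\eta\,|y-x|\max_wv_w}{L}+\frac\eta L+1\Big).
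$$

Since $E|y-x|\le u_0^{1/2}$, the expected remainder has integral $O(u_0^{1/2}+L^{-1}+u_0)=o(1)$. Initially $F=1-o(1)$. Solving the resulting linear differential equation for $E(F)$ and using (A2) proves (b). □

**Lemma A3.** *Let $\mathcal T_z$ be the tree at site $z$ of the population living at time $u_0$, and fix $U>0$. Uniformly over $|z-z'|\le U/L$, with probability $1-o(1)$ there is a length-preserving bijection between the common edges of $\mathcal T_z$ and $\mathcal T_{z'}$ under which corresponding sides have discordance at most $L^{-5/8}$.*

*Proof.* Fix $k$. Call the part of a tree with fewer than $k$ lineages its top. The $k$ lineages just below the top divide the population into $k$ blocks.

Sample $k_0=\lceil L^{3/4}\rceil$ haplotypes. Their tree has expected length $O(k_0)$. With probability $1-O(k_0/L)$, their ancestry has no recombination between $z$ and $z'$, so they have the same tree at both sites. With probability $1-o(1)$, the sample also meets every block at both sites. Both tops then equal the top of the sample tree, and the sample defines a matching of the blocks.

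Given the joint block frequencies, the sampled haplotypes fall into pairs of blocks independently. The probability that the matching misclassifies more than a fraction $L^{-5/8}$ of the population is thus at most $k!\exp(-L^{1/8})$.

The law of the edge frequencies in one tree does not depend on $\lambda$, and almost surely none equals $f/2$. With probability $1-o(1)$, matched edges are therefore both common or both not common. Finally, the largest block frequency tends to zero as $k\to\infty$, so the top contains all common edges with probability arbitrarily close to one. □

### *The local likelihood*

The function $L(\cdot)$ is the Laplace exponent of a subordinator, because

$$
\frac{v}{1+vu/2}=\int_0^\infty\{1-\exp(-vy)\}\,(2/u)^2\exp(-2y/u)\,dy .
$$

Draw $(x,\ell)$ from (5). Given these, let $\Delta$ be a subordinator with

$$
E\exp\{-a\Delta(t)\}=\exp\{-t\rho x(1-x)L(a\lambda)\}. \tag{A4}
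$$

For $t\ge0$ put $V(t)=\mathcal B\{\Delta(t)\}-\Delta(t)/2$, where $\mathcal B$ is an independent standard Brownian motion. Let $\{V(-t):t\ge0\}$ be an independent copy. Let $(t_i)_{i\in\mathbb Z}$ list, in increasing order, the point $t_0=0$ and the points of an independent Poisson process of rate $\theta\ell/2$ on the line. Define

$$
S_i=V(t_i),\qquad Q_i=\exp(S_i)\Big/\sum_j\exp(S_j).
$$

Let $P$ be the vector of posterior probabilities of the variants under (2)–(3).

**Proposition A1.** *Let $\Psi$ be a function of probability vectors that depends only on their unordered nonzero entries, is Lipschitz in the $\ell_1$ norm, and vanishes at point masses. Under Condition* 1,

$$
E^*\{\Psi(P)\}=E\{\Psi(Q)\}+o(\gamma),\qquad E^*(\max_jP_j-P_{\rm lead})=o(\gamma).
$$

*Proof.* *Step* 1: *distant variants.* Regard $h_j=\lambda^{1/2}(G_j-x_j)$ as an element of the $L^2$ space of the population, and let $W$ be an isonormal Gaussian process on this space. The scores, and the likelihood ratios of allele $j$ against $J$, can be written as

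$$
X_j=\frac{W(h_j)+\langle h_J,h_j\rangle}{\|h_j\|},\qquad\Lambda_j=\exp\{W(h_j-h_J)-\|h_j-h_J\|^2/2\}.
$$

For candidates, $|x_i-x_j|\le\min(D_{ij},1-2f)$, so

$$
\|h_i-h_j\|^2=\lambda\{D_{ij}-(x_i-x_j)^2\}\ge2f\lambda D_{ij}.
$$

The standardized indicators differ by at least $2f^{1/2}$ on discordant haplotypes, so $1-R_{ij}\ge2fD_{ij}$. Given the population and $J$, it follows that

$$
E(\Lambda_j^{1/2})\le\exp(-c\lambda D_{jJ}),\qquad\mathrm{pr}(X_j\ge X_J)\le\exp(-c\lambda D_{jJ}). \tag{A5}
$$

Obtain $P^U$ from $P$ by deleting the variants farther than $U/L$ from $J$ and renormalizing. Define $Q^U$ likewise. Since $\Lambda_J=1$, we have $\|P-P^U\|_1\le2\sum\Lambda_j^{1/2}$, where the sum is over the deleted alleles. Lemmas A1 and A2(a), the bound on pairs and (A5) give

$$
E^*\|P-P^U\|_1\le C\theta\int_{U/L}^1\exp(-cLz)\,dz+o(\gamma)\le C\gamma\exp(-cU)+o(\gamma). \tag{A6}
$$

Here $c$ and $C$ do not depend on $U$. The same bound holds for the probability that the lead variant is deleted. It also holds for $E\|Q-Q^U\|_1$, because $E\exp\{V(t)/2\}=E\exp\{-\Delta(|t|)/8\}$. We may therefore fix $U$, and let $U\to\infty$ at the end.

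*Step* 2: *nearby variants at time $u_0$.* A *neighbour* of $J$ is an allele in $\mathcal C'$ at another site within distance $U/L$. Outside the exceptional event of Lemma A1, $\Psi(P^U)=0$ unless $J$ has a neighbour.

Define the *weight* of a property as the expected number of $J\in\mathcal C'$ that have both the property and a neighbour. The total weight is $O(\theta\gamma)$. By (2) and (A1), properties of weight $o(\theta\gamma)$ can be ignored. Having more than $k$ neighbours has weight $O(\theta\gamma/k)$, so it suffices to treat a bounded number of neighbours.

Condition on the genealogy at time $u_0$ and apply the Mecke formula (Last & Penrose, 2017, Theorem 4.1). The sum over $J$ becomes an integral over sites $z$ and a sum over the two sides of each common edge $e$ of $\mathcal T_z$, each with intensity $\theta\ell_e/2$. The other mutations remain Poisson. The conditional mean number of neighbours has $k$th moment $O(\gamma^k)$. By Hölder's inequality, an event of probability $o(1)$ concerning $\mathcal T_z$ can be ignored. So can sites $z$ within $U/L$ of an end of the region.

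Call $z'$ bad if the conclusion of Lemma A3 fails for $(z,z')$. That lemma and Hölder's inequality show that having a neighbour at a bad site has weight $o(\theta^2/L)=o(\theta\gamma)$. At the remaining sites, call an allele a *twin* of $J$ if it corresponds to the same side of the same edge. The twins form a Poisson process of rate $\theta\ell_e/2$ on these sites. Extending this process to the bad sites again makes a change of weight $o(\theta\gamma)$. Each twin has discordance at most $L^{-5/8}=o(u_0)$ with $J$ at time $u_0$.

We can ignore the event that some edge of $\mathcal T_z$ has frequency within $2u_0^{1/4}$ of $f$. Then, by Lemma A1, $J$ and its twins are candidates exactly when $x_e\ge f$.

Distinct sides of common edges of $\mathcal T_z$ have a positive minimum discordance, whose law does not depend on $\lambda$. By (1), the discordance between $J$ and a neighbour has drift $O(\eta/L)$ and variance rate at most $1/4$. It therefore changes by $o_p(1)$ between time $u_0$ and the present. It follows from (A5) that $\Lambda_j\to0$ in probability for every candidate neighbour that is not a twin, and for the allele opposite to $J$.

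*Step* 3: *the likelihood ratios of the twins.* Condition on the past up to time $u_0$, and list $J$ and its twins in order of position. Choose fixed $a_i\ge0$ with sum one and $a_J>0$, and omit the alleles with $a_i=0$. Put $A_w=\sum_ia_iw_i$ and $A_i=a_1+\dots+a_i$. Integration over $W$ gives

$$
\begin{aligned}
E\Big(\prod_i\Lambda_i^{a_i}\,\Big|\,\text{population}\Big)&=\exp\Big(-\frac12\sum_{i<j}a_ia_j\|h_i-h_j\|^2\Big)\\
&=\exp\Big\{-\frac\lambda2\sum_wA_w(1-A_w)Y_w\Big\}+o_p(1).
\end{aligned}
$$

The second equality holds because $(x_i-x_j)^2\le D_{ij}^2$ and $D_{ij}=o_p(1)$, so the ratio of the two exponents tends to one. By Lemma A2(b), with $x=x_e$,

$$
E\prod_i\Lambda_i^{a_i}=\exp\Big[-\rho x(1-x)\sum_i(z_{i+1}-z_i)\,L\{\lambda A_i(1-A_i)/2\}\Big]+o(1). \tag{A7}
$$

In the comparison model, let $\Delta_i$ be the increment of the subordinator across the $i$th gap. Given these increments, $\prod_i\exp\{a_iV(z_i-z_J)\}$ has expectation $\exp\{-\sum_iA_i(1-A_i)\Delta_i/2\}$. By (A4), its unconditional expectation is exactly the leading term of (A7).

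We now use the continuity argument for Hellinger transforms (Le Cam & Yang, 2000). Both vectors of likelihood ratios have coordinates of mean one, so their laws are tight. The products above are uniformly integrable because $a_J>0$. Their expectations determine any limit law. Indeed, for each set of indices they give, on an open set, the moment generating function of the loglikelihood ratios restricted to the event that these are finite. Inclusion–exclusion then gives the whole law.

The two vectors therefore have the same subsequential limits. As the argument applies to every sequence of positions and initial frequencies, the approximation is uniform in them. The value of $\Psi$ is a bounded continuous function of the likelihood ratios. Together with Step 2, this gives

$$
E\sum_{J\in\mathcal C}\Psi(P^U)=\theta\,E\sum_{e:\,x_e\ge f}\ell_e\,E\{\Psi(Q^U)\mid x_e,\ell_e\}+o(\theta\gamma). \tag{A8}
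$$

The lengths in (A8) are computed from $\eta(u_0+\cdot)$, and we must replace this by $\eta$. The time at which Kingman's coalescent reaches $k$ lineages has a density. It is independent of the block frequencies and of the subsequent mergers and holding times. Shifting it by $u_0$ therefore changes the law of the top of the tree by $o(1)$ in total variation. Let $k\to\infty$, and use the moment bounds and $|E\{\Psi(Q^U)\mid x,\ell\}|=O(\gamma\ell)$. The replacement changes (A8) by $o(\theta\gamma)$. Division by $E(|\mathcal C|)=\theta E(\sum_{x_e\ge f}\ell_e)$ proves the first assertion.

*Step* 4: *the lead variant.* By Steps 1 and 2, it suffices to show that $\max_jP^U_j-P^U_{\rm lead}=o_p(1)$ when the window contains a bounded number of candidates and the lead variant is chosen among them. By (A5), those with $D_{jJ}>\lambda^{-3/4}$ have $\Lambda_j=o_p(1)$, and have $X_j<X_J$ with probability tending to one.

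For the others, $1-R_{jJ}\to0$ and $|\langle h_J-h_j,h_j\rangle|\le\lambda D_{jJ}=o(\lambda^{1/2})$. Hence $X_j-\mu_j=X_J-\mu_J+o_p(1)$, and

$$
2\log\Lambda_j=X_j^2-X_J^2-(X_j-\mu_j)^2+(X_J-\mu_J)^2=X_j^2-X_J^2+o_p(1).
$$

The lead allele therefore maximizes $\Lambda_j$ up to a factor $1+o_p(1)$. □

### *Proofs of the main results*

*Proof of Theorem* 1. The smallest error probability is $E^*(1-\max_jP_j)$, and that of the lead variant is $E^*(1-P_{\rm lead})$. By Proposition A1, both equal $E(1-\max_iQ_i)+o(\gamma)$.

Condition on $(x,\ell)$. Since $L(v)\to\infty$ as $v\to\infty$, we have $\Delta(t)>0$ almost surely for $t>0$. The walk $S$ thus has a unique maximum. If $\xi$ is a step of the walk, then $E\exp(\xi)=1$, and under the law tilted by $\exp(\xi)$ the variable $-\xi$ has the original law of $\xi$. Under the tilt by $\exp(S_k)$, the sequence $(S_{k+i}-S_k)_i$ therefore has the law of $S$. Consequently

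$$
E\{Q_k1(\arg\max S=k)\}=E\{Q_{-k}1(\arg\max S=0)\}.
$$

This is the change of measure used by Dieker & Yakir (2014). Summing over $k$ gives $E(\max_iQ_i)=\mathrm{pr}(\arg\max S=0)$. The identity of Spitzer (1956) states that

$$
\mathrm{pr}(S_k\le0\text{ for all }k\ge1)=\exp\Big\{-\sum_{k\ge1}k^{-1}\mathrm{pr}(S_k>0)\Big\}.
$$

Apply it on both sides of the origin, and sum the gamma densities of the $t_k$. This yields

$$
E(\max_iQ_i)=\exp\left[-2\int_0^\infty\frac{1-\exp(-\theta\ell t/2)}{t}\,\mathrm{pr}\{V(t)>0\}\,dt\right].
$$

Craig's (1991) formula is $\Phi(-y)=\pi^{-1}\int_0^{\pi/2}\exp\{-y^2/(2\sin^2\phi)\}\,d\phi$ for $y\ge0$. With (A4), it gives

$$
\mathrm{pr}\{V(t)>0\}=E\Phi\{-\Delta(t)^{1/2}/2\}=\frac1\pi\int_0^{\pi/2}\exp\Big\{-t\rho x(1-x)L\Big(\frac{\lambda}{8\sin^2\phi}\Big)\Big\}d\phi .
$$

Now use $\int_0^\infty t^{-1}\{1-\exp(-at)\}\exp(-a't)\,dt=\log(1+a/a')$, and average over $(x,\ell)$. We obtain $E(1-\max_iQ_i)=p_\lambda$.

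Finally, $L\{\lambda/(8\sin^2\phi)\}$ is at least $L/8$ for all $\phi$, and at most $L$ for $\phi\ge\pi/4$. Under (5), $E(\ell)\le C$, and consideration of the root edge gives $\mathrm{pr}(\ell\ge c)\ge c$. Since $\gamma\le C_0$, it follows that $p_\lambda\asymp\gamma$. The remainder $o(\gamma)$ is therefore $o(p_\lambda)$. □

*Proof of Corollary* 1. Here $L(a\lambda)\sim2\log\lambda$ for each $a>0$. Dominated convergence in (6) proves (ii). For fixed $\theta$ it gives

$$
p_\lambda\sim\frac{\theta}{4\rho\log\lambda}\,E\Big\{\frac{\ell}{x(1-x)}\Big\}.
$$

Let $T_k$ be the time spent with $k$ lineages, which is exponential with mean $2/\{k(k-1)\}$. Each of these $k$ branches has frequency density $(k-1)(1-x)^{k-2}$. Independently of its frequency, it is still unmerged when $j\le k$ lineages remain with probability $j(j-1)/\{k(k-1)\}$. The expected sum of the lengths of branches of frequency $x$ thus has density $2/x$. For their squared lengths the density is

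$$
2\sum_{2\le j\le k}E(T_j)E(T_k)\,j(j-1)(1-x)^{k-2}=8\sum_{k\ge2}\frac{(1-x)^{k-2}}k .
$$

A randomly chosen root branch has uniform frequency $x$. Given $x$, one of the two root branches extends to the level with $k\ge3$ lineages with probability $x^{k-2}+(1-x)^{k-2}$. The product of their lengths therefore has conditional mean

$$
2\sum_{k\ge2}\frac{x^{k-2}+(1-x)^{k-2}}{k(k-1)}.
$$

These expressions agree with the co-occurring and complementary spectra of Ferretti et al. (2018).

Fold the frequencies onto $(0,1/2]$ and join the root branches, which adds four times the last display. The density for edge lengths becomes $2/\{x(1-x)\}$, and that for squared edge lengths becomes

$$
8\sum_{k\ge2}\frac{x^{k-2}+(1-x)^{k-2}}{k-1}=\frac{8H(x)}{x(1-x)}.
$$

Under (5), $x$ thus has density proportional to $1/\{x(1-x)\}$ on $[f,1/2]$, and $E(\ell\mid x)=4H(x)$. This gives $A_f$. The sample size formula follows because the optimal error is positive and nonincreasing in $\lambda$. □

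*Proof of Proposition* 1. Steps 1–3 of Proposition A1 use the sampling model only through the first bound in (A5), through (A7), and through $E(\Lambda_j)=1$. We verify the first two.

The controls carry no information when the population is known. Under allele $j$, a case haplotype has density $g_j=\exp(bG_j)/Z_j$ relative to the population, where $Z_j=1+(e^b-1)x_j$. On a discordant haplotype, one of $g_j$ and $g_J$ exceeds $1+c$ and the other is below $1-c$. The Hellinger affinity is thus at most $1-cD_{jJ}$, which gives the first bound in (A5) with $\lambda=n$.

In Step 3, put $\bar Z=\sum_ia_iZ_i$. Then $\prod_iZ_i^{a_i}=\bar Z+O(Y_+^2)$, and

$$
E\Big(\prod_i\Lambda_i^{a_i}\,\Big|\,\text{population}\Big)=\Big\{1-\sum_w\frac{1+(e^b-1)A_w-\exp(bA_w)}{\bar Z}\,Y_w+O(Y_+^2)\Big\}^{2rn}.
$$

The numerators are positive by strict convexity, and $\bar Z$ differs by $o_p(1)$ from its value at time $u_0$. If $Y_+\le n^{-3/4}$, the expression is therefore $\exp(-n\sum_wa_wY_w)+o_p(1)$ for coefficients $a_w$ allowed in Lemma A2(b). If $Y_+>n^{-3/4}$, both expressions tend to zero, the first by (A5) and uniform integrability. Since $L(an)=L(n)+O(1)$ when $\eta\equiv1$, Lemma A2(b) gives (A7). The proof of Theorem 1 now applies. □

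*Proof of Theorem* 2 *and Corollary* 2. The expected number of unassociated regions in which Algorithm 1 reports a variant is at most $2M\Phi\{-(2\log M)^{1/2}\}=o(1)$. By (7), the expected number of associated regions in which it reports none is at most $m^{1-\beta}M^{-(\tau^{1/2}-1)^2}$. This is $o(1)$ because $M\ge cm$, which proves (i). A wrong lead variant causes two errors, so Theorem 1 also gives the upper bound in (iii).

For the converse bounds, reveal which regions are associated. The posteriors of different regions are independent. The best probability of exact recovery is then

$$
[1-\epsilon_m\{1+o(1)\}p_\lambda]^m=\exp(-sp_\lambda)+o(1).
$$

By (i) and Theorem 1, Algorithm 1 attains this without the revealed information. This proves (ii).

The smallest expected number of errors in an associated region is

$$
E^*\sum_j\min(P_j,1-P_j)=E^*\{2(1-\max_jP_j)-(1-2\max_jP_j)_+\},
$$

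which is at least $E^*(1-\max_jP_j)$. The function $(1-2\max_jP_j)_+$ vanishes on vectors with at most two nonzero entries. For fixed $U$, the vector $Q^U$ has more than two with probability $O(\gamma^2)$. If $\gamma\to0$, Proposition A1 and (A6) therefore show that this term contributes $o(\gamma)$. This proves (iii). Corollary 2 follows from (iii), Theorem 1 and Corollary 1(i). □

*Proof of Theorem* 3. Given $(x,\ell)$, the increment of $\Delta$ between consecutive Poisson points has Laplace transform

$$
\{1+2\rho x(1-x)L(a\lambda)/(\theta\ell)\}^{-1}\to\omega/(1+\omega)\qquad(a>0).
$$

In the limit, each step of $S$ is thus $0$ with probability $\omega/(1+\omega)$, and $-\infty$ otherwise. The tail of $Q$ is controlled by the geometric decay of $E\exp(S_k/2)$. Hence $Q$ converges in law, in $\ell_1$, to a uniform distribution. Given $\omega$, the size of its support is one plus the sum of two independent geometric variables of mean $\omega$, which gives (8). By Proposition A1, for every Lipschitz function $g$ with $g(0)=0$,

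$$
E^*\sum_jg(P_j)\to E\{Kg(1/K)\}. \tag{A9}
$$

To attain (9), take a feasible sequence $(q_k)$. By mixing it with $1(k=1)$ and truncating, we can make it finitely supported and strictly feasible at an arbitrarily small loss. Choose a Lipschitz function $q:[0,1]\to[0,1]$ that vanishes near zero and has $q(1/k)=q_k$. In each region selected by Algorithm 1, compute $P$ as if the region were associated, and report variant $j$ with probability $q(P_j)$. This reports a bounded number of variants per region, so misclassified regions contribute $o(1)$. By (A9), the expected numbers of true reports and of all reports, divided by $s$, converge to $E(q_K)$ and $E(Kq_K)$.

For the converse there is nothing to prove if $q_k\equiv1$ is feasible. Otherwise choose $k^*$ and a sequence $q^*$ for which the constraint in (9) is an equality, with $q^*_k=1$ for $k<k^*$, $q^*_{k^*}\in(0,1]$ and $q^*_k=0$ for $k>k^*$. The equality forces $t=1/k^*<1-\alpha$.

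Suppose that a procedure has power $y$ and makes $sz$ reports on average, where $(1-\alpha)z\le y$. Revealing the associated regions and using (A9) gives

$$
y\Big(1-\frac t{1-\alpha}\Big)\le y-tz\le E^*\sum_j(P_j-t)_+\to E(1-tK)_+=E(q^*_K)\Big(1-\frac t{1-\alpha}\Big).
$$

Thus $\limsup y\le E(q^*_K)$, which proves (9). Under the last condition of the theorem, $k^*=2$ and

$$
q^*_2\,\mathrm{pr}(K=2)=\frac{\alpha}{1-2\alpha}\,\mathrm{pr}(K=1).
$$

This gives the stated formula. □

## References

Abraham, K., Castillo, I. & Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* **52**, 1564–91.

Butucea, C., Ndaoud, M., Stepanova, N. A. & Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837–75.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In *Proc. IEEE MILCOM*, pp. 571–5.

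Depperschmidt, A., Pardoux, E. & Pfaffelhuber, P. (2015). A mixing tree-valued process arising under neutral evolution with recombination. *Electron. J. Probab.* **20**. arXiv:1505.01165.

Dieker, A. B. & Yakir, B. (2014). On asymptotic constants in the theory of extremes for Gaussian processes. *Bernoulli* **20**, 1600–19.

Ethier, S. N. & Kurtz, T. G. (1993). Fleming–Viot processes in population genetics. *SIAM J. Control Optim.* **31**, 345–86.

Ferretti, L., Klassmann, A., Raineri, E., et al. (2018). The neutral frequency spectrum of linked sites. *Theor. Pop. Biol.* **123**, 70–9.

Gao, Z. & Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* **26**, 2605–38.

Griffiths, R. C., Jenkins, P. A. & Lessard, S. (2016). A coalescent dual process for a Wright–Fisher diffusion with recombination and its application to haplotype partitioning. *Theor. Pop. Biol.* **112**, 126–38.

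Griffiths, R. C. & Tavaré, S. (1994). Sampling theory for neutral alleles in a varying environment. *Phil. Trans. R. Soc. Lond.* B **344**, 403–10.

Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika* **57**, 1–17.

Hudson, R. R. (1983). Properties of a neutral allele model with intragenic recombination. *Theor. Pop. Biol.* **23**, 183–201.

Ignatieva, A., Favero, M., Koskela, J., Sant, J. & Myers, S. R. (2025). The length of haplotype blocks and signals of structural variation in reconstructed genealogies. *Molec. Biol. Evol.* **42**.

Ji, P. & Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40**, 73–103.

Jin, J., Zhang, C.-H. & Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* **15**, 2723–72.

Kingman, J. F. C. (1982). The coalescent. *Stoch. Proces. Appl.* **13**, 235–48.

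Kruglyak, L. & Lander, E. S. (1995). High-resolution genetic mapping of complex traits. *Am. J. Hum. Genet.* **56**, 1212–23.

Last, G. & Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

Le Cam, L. & Yang, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. New York: Springer.

Maller, J. B., McVean, G., Byrnes, J., et al. (2012). Bayesian refinement of association signals for 14 loci in 3 common diseases. *Nature Genet.* **44**, 1294–301.

Schaid, D. J., Chen, W. & Larson, N. B. (2018). From genome-wide associations to candidate causal variants by statistical fine-mapping. *Nature Rev. Genet.* **19**, 491–504.

Siegmund, D. & Yakir, B. (2007). *The Statistics of Gene Mapping*. New York: Springer.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Am. Math. Soc.* **82**, 323–39.

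Udler, M. S., Tyrer, J. & Easton, D. F. (2010). Evaluating the power to discriminate between highly correlated SNPs in genetic association studies. *Genet. Epidemiol.* **34**, 463–8.

Wu, Y., Zheng, Z., Visscher, P. M. & Yang, J. (2017). Quantifying the mapping precision of genome-wide association studies using whole-genome sequencing data. *Genome Biol.* **18**, 86.

Xie, J., Cai, T. T. & Li, H. (2011). Sample size and power analysis for sparse signal recovery in genome-wide association studies. *Biometrika* **98**, 273–90.
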